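# Sharp error exponents for regression Monte Carlo in stochastic control from reference trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a control and stopping problem with $T$ dates, finitely many actions and value functions in $[0,1]$ can be solved from $M$ trajectories simulated under a reference measure. Suppose that the one-step likelihood ratios are known and bounded by $e^{\kappa/T}$. Suppose also that the continuation functions lie within uniform distance $\gamma$ of the span of a basis whose size and conditioning are measured by a number $K$. We construct a regression algorithm whose error is at most

$$M^{-1/2}\exp\Big(\tfrac12\sqrt{\log_+^2(M\gamma^2)+2\kappa\log K}\,\Big),$$

up to a constant rescaling of $K$ and factors polynomial in $K$, $T$ and $e^{\kappa/T}$. For large $K$, $T\ge2$ and $\kappa\le T\log K$, the same expression, capped at a constant, is a lower bound in the same sense for every method using these data. For Gaussian likelihood ratios the same leading exponent governs the number of trajectories, with $\kappa$ the total relative entropy. The general algorithm takes time exponential in the number of basis functions. A second version runs in polynomial time and covers the case where the sum of the likelihood ratios over the actions is bounded by $e^{\kappa/T}$.

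## 1 Introduction

Regression on simulated trajectories has been a standard way of solving high-dimensional stopping problems since Longstaff and Schwartz (2001) and Tsitsiklis and Van Roy (2001). Belomestny, Kolodko and Schoenmakers (2009), cited below as BKS, extended it to stochastic control. They simulate under a single reference measure and recover the effect of each action from a likelihood ratio. For $k$ bounded, well conditioned basis functions and a bounded likelihood ratio, they obtain an error of order $k^{T/2}(\gamma_k+k^2/\sqrt M)$, where $\gamma_k$ is the approximation error of the true continuation functions.

The factor $k^{T/2}$ makes this guarantee ineffective for all but short horizons. It is natural to ask how much of it comes from the algorithm, and how much is the unavoidable price of simulating under a reference measure. We answer this question for finite action sets and uniform approximation errors, including the leading constant in the exponent. Define

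$$\mathcal E(K):=M^{-1/2}\exp\Big(\tfrac12\sqrt{\log_+^2(M\gamma^2)+2\kappa\log K}\,\Big).\tag{1.1}$$

Here $\kappa=T\log A_\varphi$ if the likelihood ratio is bounded by $A_\varphi$. For the bases of BKS and a fixed action set, $K$ is proportional to $k$. For large $K$, $T\ge2$ and $A_\varphi\le K$, Theorems 4.2 and 5.1 place the minimax error between

$$c\min\{1,K^{-2}\mathcal E(cK)\}\qquad\text{and}\qquad\mathrm{poly}(K,T)\,\mathcal E(CK).$$

In this sense the best attainable error $\varepsilon$ obeys

$$\log^2(M\varepsilon^2)\approx\log_+^2(M\gamma^2)+2\kappa\log K.$$

This has two consequences.

- If $\gamma=0$, the number of trajectories needed is $\varepsilon^{-2}\exp\big((1+o(1))\sqrt{2T\log A_\varphi\log K}\big)$, in the asymptotic regime of Corollary 6.1. It is subexponential in $T$, but not polynomial.
- If $M\gamma^2>1$, the approximation error is amplified by at most $(CK)^{\kappa/(2\log(M\gamma^2))}$ times a polynomial. Additional trajectories therefore reduce the propagation of the approximation error as well as the sampling error.

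The algorithm rests on a balance between two effects. One Bellman step enlarges errors in $L_p$ of the reference measure by at most $e^{\kappa/(Tp)}$, which favours large $p$. Least squares is nonexpansive in $L_2$, but in general not in $L_p$. We replace it by a nonlinear regression that almost does not increase the $L_p$ distance to the unknown continuation function. At accuracy $\rho$ this regression needs about $\rho^{-2}K^{p/2}$ observations, which favours small $p$. Using the largest affordable $p$ at every date leads to (1.1).

Error propagation in $L_p$ norms was studied by Munos (2007), and the role of nonexpansive approximation schemes goes back to Gordon (1995) and Tsitsiklis and Van Roy (2001). Bounds polynomial in the horizon are known under additional assumptions:

- transition densities bounded with respect to a state-independent measure (Xie and Jiang (2021), Belomestny, Schoenmakers and Zorina (2024));
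- linearity of the value functions of all policies, together with bounded occupation densities (Tkachuk, Weisz and Szepesvári (2024)).

Wang, Foster and Kakade (2021) proved exponential lower bounds for well conditioned bases when the likelihood ratio is unrestricted. See also Jia et al. (2024) for trajectory data. Our lower bound adapts the geometric amplification of Wang, Foster and Kakade and of Du et al. (2020), and determines how much likelihood ratio each amplification consumes. For deterministic dynamics and a simulator that can be restarted, Kane et al. (2023) gave an algorithm of cost $\exp(\tilde O(\sqrt T))$. Without a basis, importance sampling needs a sample size exponential in the relative entropy itself (Chatterjee and Diaconis (2018)). We know of no earlier result that yields either side of (1.1).

Our regression step draws on several ideas from learning theory. Predicting so that a potential cannot increase is the defensive forecasting of Vovk, Takemura and Shafer (2005). Deriving guarantees for convex losses from calibration is the theme of Gopalan et al. (2022). The scalar update is that of Cesa-Bianchi, Mansour and Stoltz (2007), and the matrix update follows Tsuda, Rätsch and Warmuth (2005) and Steinhardt and Liang (2014). Minimizers of sums of squares were used as approximants by Marx et al. (2021). A different use of calibration in dynamic programming appears in van der Laan and Kallus (2025).

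Section 2 states the assumptions and Section 3 describes the algorithms. Their convergence is analysed in Section 4. Section 5 contains the lower bound, and Section 6 combines both bounds for three classes of models. The main proofs are in the Appendix.

## 2 Basic setup

Let $S_0=\{x_0\},S_1,\dots,S_T$ be measurable spaces and let $A$ be a finite set of actions. The controlled transition kernels are

$$P_r^a(x,dx')=\varphi_r(x,x',a)\,P_r^*(x,dx'),\qquad 0\le r<T,$$

where the $P_r^*$ are the reference kernels. We write $\mu_r$ for the law of $X_r$ under the reference measure $\mathrm P^*$. The problem is to compute

$$Y_0^*=\sup_{\mathbf a,\tau}\mathrm E^{\mathbf a}\Big[\sum_{r<\tau}f_r(X_r,a_r)+g_\tau(X_\tau)\Big],$$

where $\mathbf a$ is an adapted control, $\tau\le T$ is a stopping time, and $f_r,g_r$ are bounded. By dynamic programming $Y_0^*=h_0(x_0)$, where $h_T=g_T$ and

$$C_r(x,a)=P_r^ah_{r+1}(x),\qquad h_r(x)=\max\Big\{g_r(x),\ \max_a\,[f_r(x,a)+C_r(x,a)]\Big\}.\tag{2.1}$$

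We assume throughout that $0\le h_r\le1$.

For each $r<T$ we are given a vector of basis functions $\psi_r:S_r\times A\to\mathbb R^{k_r}$. Let $K\ge2$, $\gamma\in[0,1]$, $\kappa>0$ and $V\ge1$, let $p_0\ge2$ be an integer, and put $\chi=\kappa/T$. The following conditions are required for all $r,x,a$.

**(A1)** $|\psi_r(x,a)|^2\le K$, and $\Gamma_r:=|A|^{-1}\sum_a\int\psi_r(x,a)\psi_r(x,a)^\top\mu_r(dx)\succeq I$.

**(A2)** There is a vector $\beta_r$ with $|C_r(x,a)-\psi_r(x,a)^\top\beta_r|\le\gamma$.

**(A3)** $\int\varphi_r^2\,P_r^*(x,dx')\le V$, and $\big(\int\varphi_r^{\,p_0/(p_0-1)}P_r^*(x,dx')\big)^{p_0-1}\le e^\chi$.

Taking traces in (A1) gives $k_r\le K$. Condition (A2) concerns only the true continuation functions, so the span need not be invariant under the Bellman operator. Condition (A3) bounds a Rényi divergence by $\chi$. If $\varphi\le A_\varphi$, it holds with $p_0=2$, $V=A_\varphi$ and $\kappa=T\log A_\varphi$.

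**Remark 2.1.** BKS use $k$ functions of the state, bounded by $A_\psi$ and with Gram matrix at least $\lambda_{\min}I$, and they fit separate coefficients for each action. Multiplying these functions by the indicators of the actions and rescaling gives (A1) with $K=|A|kA_\psi^2/\lambda_{\min}$. Their framework is wider than ours in two respects: it allows infinite action sets, and it measures the approximation error in mean square.

An algorithm knows $f,g,\varphi,\psi$ and the constants above. Its only further information about $\mathrm P^*$ is a sample of $M$ independent trajectories.

## 3 Regression methods for control problems

We first describe a single regression and omit the index $r$. The data are independent copies $(X_m,Z_m)$, $m=1,\dots,n$, of a pair $(X,Z)$ with $X\sim\mu$ and $Z\in\mathbb R^A$. Put

$$y(x,a)=\mathrm E[Z(a)\mid X=x].$$

The parameters are an even integer $p\ge2$ and a noise level $\sigma\ge4\sqrt K$. There are two variants, which use different norms on $\mathbb R^A$:

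$$\text{Variant I: }\ |v|_*=\max_a|v(a)|,\ \ J=1;\qquad\quad\text{Variant II: }\ |v|_*=\Big(\sum_a|v(a)|^p\Big)^{1/p},\ \ J=|A|.$$

In both we write $\|F\|_p=(\int|F(x,\cdot)|_*^p\,\mu(dx))^{1/p}$ and set

$$\alpha=\frac1{8T},\qquad B=5\sqrt K,\qquad\lambda=\frac{\alpha}{10^4\,pJ\sigma^2B^p}.$$

Each variant constructs functions $v_1,\dots,v_n$, where $v_m$ depends on the first $m-1$ observations, and returns $\bar v=n^{-1}\sum_mv_m$. If some $|Z_m(a)|$ exceeds $\sigma^2/\alpha$, it returns $0$.

### 3.1 Algorithm based on weights over a net (Variant I)

Let $\mathcal N$ be an $\alpha/(32\sqrt K)$-net in the unit ball of $\mathbb R^k$, with $|\mathcal N|\le(1+64\sqrt K/\alpha)^K$. Let $\pi_0$ be uniform on $\mathcal N$, and write $u_\beta=\psi^\top\beta$. Given $\pi_{m-1}$, choose

$$v_m(x,\cdot)\in\operatorname*{arg\,min}_{v\in\mathbb R^A}\ \sum_{\beta\in\mathcal N}\pi_{m-1}(\beta)\,|v-u_\beta(x,\cdot)|_*^p .$$

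Clipping shows that the minimizer can be taken in $[-\sqrt K,\sqrt K]^A$. By optimality there are subgradients $D_m(x,\beta)$ of $|\cdot|_*^p/p$ at $v_m(x,\cdot)-u_\beta(x,\cdot)$ such that

$$\sum_\beta\pi_{m-1}(\beta)D_m(x,\beta)=0.\tag{3.1}$$

These finite-dimensional choices can be made measurably. The weights are updated by

$$\pi_m(\beta)=\pi_{m-1}(\beta)\big(1+\lambda\langle D_m(X_m,\beta),\,v_m(X_m,\cdot)-Z_m\rangle\big).\tag{3.2}$$

By (3.1) they still sum to one.

### 3.2 Algorithm based on matrix weights (Variant II)

Here each action $a$ is treated separately. For $v\in\mathbb R$ define

$$\Phi(x,v)=(v,\psi(x,a))^{\otimes p/2},\qquad H(x,v)=\frac1p\,\frac{\partial}{\partial v}\big[\Phi(x,v)\Phi(x,v)^\top\big].$$

Start from the zero matrix $\Sigma_0$ of order $(k+1)^{p/2}$. Given $\Sigma_{m-1}$, let $v_m(x,a)$ be the smallest minimizer of the polynomial

$$v\mapsto\Phi(x,v)^\top e^{\Sigma_{m-1}}\Phi(x,v)\qquad\text{on }[-4\sqrt K,4\sqrt K].\tag{3.3}$$

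With $v=v_m(X_m,a)$, put

$$U_m=\lambda\,(v-Z_m(a))\,H(X_m,v),\qquad\Sigma_m=\Sigma_{m-1}+U_m-U_m^2.$$

### 3.3 Backward construction

Split the trajectories into $2T$ groups of size $n=\lfloor M/(2T)\rfloor$, two for each date. Let $\delta\in(0,1)$, let $C_0$ be a sufficiently large absolute constant, and put

$$\ell=\log(C_0K),\quad G=\log_+(M\gamma^2),\quad j_*=\max\{p_0,\lceil G/\ell\rceil\},\quad\Lambda=2^{11}V(JKT)^3/\delta.$$

For $j\ge j_*$ let $w_j=\ell\sum_{i=j_*}^{j-1}(i-1)$. For $w\in[w_j,w_{j+1})$ define

$$j(w)=j,\qquad z(w)=j\ell+\frac{\ell+w-w_j}{j}.$$

The exponent and the accuracy at date $r$ are given by

$$p_r=2j\big((T-r)\chi\big),\qquad\rho_r^2=\frac\Lambda n\exp\Big(z\big((T-r)\chi\big)+\frac{2(T-r)}T\Big).\tag{3.4}$$

If $n=0$ or $\rho_0>1$, return $\widehat C_r=0$ for all $r$. Otherwise set $\widehat h_T=g_T$ and perform the following steps for $r=T-1,\dots,0$.

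1. On both groups belonging to date $r$, compute
$$Z(a)=\min\{\varphi_r(X_r,X_{r+1},a),\,V/(\alpha\rho_r)\}\ \widehat h_{r+1}(X_{r+1}).$$
2. On the first group, regress $Z(a)$ on $\psi_r(X_r,a)$ by least squares, pooling all actions. Call the coefficient vector $\widehat\beta_r$.
3. On the second group, apply Variant I or II to the responses $(Z-\psi_r^\top\widehat\beta_r)/(4\rho_r)$, with $p=p_r$ and $\sigma=4\sqrt{VK}/\rho_r$. Clip the result to $[-\sqrt K,\sqrt K]$ and call it $\tilde v$.
4. Let $\widehat C_r$ be $\psi_r^\top\widehat\beta_r+4\rho_r\tilde v$, clipped to $[0,1]$. Define $\widehat h_r$ from $\widehat C_r$ by (2.1), again clipped to $[0,1]$.

Step 2 is the usual global regression. Here it serves only to localize the coefficients for Step 3.

## 4 Convergence analysis

As in BKS, we first study one regression and then the propagation of its error. The essential feature of the local result is that the distance to the unknown function grows only by the factor $1+\alpha$.

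**Proposition 4.1.** *Suppose that $k\le K$, $|\psi|^2\le K$ and*

$$|y|\le4\sqrt K\le\sigma,\qquad\mathrm E[Z(a)^2\mid X]\le\sigma^2,\qquad|Z(a)|\le\sigma^2/\alpha.$$

*Let $u=\psi^\top\beta$ satisfy $|\beta|\le1$ and $\|y-u\|_p\le1/4$. If $C_0$ is a sufficiently large absolute constant and*

$$n\ge(C_0K)^{p/2}\,KJ^2\sigma^2\alpha^{-2}\log(JKT/\delta),\tag{4.1}$$

*then in either variant $\|\bar v-u\|_p\le(1+\alpha)/4$ with probability at least $1-\delta$.*

**Theorem 4.2.** *(a) Assume (A1)–(A3) and use Variant I. With probability at least $1-\delta$,*

$$\max_{r<T}\ \sup_{x,a}|\widehat C_r(x,a)-C_r(x,a)|\le(V/\delta)^{1/2}(JT)^2(C_0K)^{p_0/2+4}\ \mathcal E(C_0K).\tag{4.2}$$

*Here $J=1$, so the number of actions does not appear explicitly.*

*(b) Assume (A1), (A2) and $\sum_a\varphi_r(x,x',a)\le e^\chi$. Then Variant II satisfies (4.2) with $V=e^\chi$, $p_0=2$ and $J=|A|$. It uses a number of operations polynomial in $M$ and $|A|$. An operation is an arithmetic step, an evaluation of $f,g,\varphi$ or $\psi$, the exponential of a symmetric matrix of order at most $M$, or the minimization over an interval of a univariate polynomial of degree $O(\log M)$.*

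The right side of (4.2) also bounds $|\widehat h_0(x_0)-Y_0^*|$. Consider the control and stopping rule that is greedy for $\widehat C$. At each date its decision loses at most twice this bound, so its total loss is at most $2T$ times the bound.

**Remark 4.3.** If $M\gamma^2>1$, then $\sqrt{G^2+2\kappa\log K}\le G+\kappa\log K/G$, and hence

$$\mathcal E(K)\le\gamma\,K^{\kappa/(2\log(M\gamma^2))}.$$

For example, $M=\gamma^{-2}(C_0K)^q$ trajectories give an error of at most $e^{\kappa/(2q)}\gamma$ times the prefactor in (4.2), for any $q>0$.

## 5 Lower bounds

The lower bound needs only two actions, $A=\{0,1\}$. They act through a noise variable $\zeta$ which is recorded in the next state. Its law is $\nu^*$ under the reference measure and $\nu^a$ under action $a$, so that $\varphi=(d\nu^a/d\nu^*)(\zeta)$. We consider three mechanisms.

| | $\nu^*$ | $\nu^1$ | $\nu^0$ | Property |
|---|---|---|---|---|
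| (i) | Bernoulli$(e^{-\chi})$ | point mass at 1 | $\nu^*$ | $\varphi\le e^\chi$ |
| (ii) | Bernoulli$(1/2)$ | point mass at 1 | point mass at 0 | $\sum_a\varphi=e^\chi$ with $\chi=\log2$ |
| (iii) | $N(0,1)$ | $N(\sqrt{2\chi},1)$ | $\nu^*$ | relative entropy at most $\chi$ |

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $T\ge2$, $K\ge2^{13}$, $0<\chi\le\log K$, $\kappa=T\chi$, $\gamma\in[0,1]$ and $M\ge1$, and fix one of the three mechanisms. For every possibly randomized estimator $\widehat Y$ based on $M$ reference trajectories, there is a problem with this mechanism, satisfying (A1) and (A2), for which*

$$\mathrm P\Big(|\widehat Y-Y_0^*|\ge c\min\big\{1,\ K^{-2}\mathcal E(2^{-12}K)\big\}\Big)\ge\frac13 .$$

*For mechanisms (i) and (ii) and integer $K$, the conclusion also holds with a basis of the type in Remark 2.1. This basis consists of at most $K+1$ functions of the state, with $A_\psi=6$ and $\lambda_{\min}=1$.*

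The theorem concerns methods that use reference trajectories. It makes no claim about simulators that can be restarted from chosen states.

## 6 Three classes of models

Consider problems satisfying (A1) and (A2) with $\gamma=0$ that belong to one of the following classes.

1. *Bounded likelihood ratios:* $\varphi\le A_\varphi$, and $\kappa=T\log A_\varphi$.
2. *Two actions, chosen at random under the reference measure:* $P^*=(P^0+P^1)/2$, and $\kappa=T\log2$.
3. *Gaussian likelihood ratios:* $\log\varphi_r(x,\cdot,a)$ is normally distributed under $P_r^*(x,\cdot)$, and each step has relative entropy at most $\kappa/T$.

Likelihood ratios of the third kind occur in the large investor model of BKS. They also occur in Euler schemes for drift control. If the drift of the driving Brownian motion is bounded by $b$ on $[0,t]$, then $\kappa=b^2t/2$ for every step size.

Let $M^*(\varepsilon)$ be the least number of trajectories with which $Y_0^*$ can be estimated within $\varepsilon$, with probability at least $3/4$, throughout the class.

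**Corollary 6.1.** *Let $K\to\infty$, with $\kappa\le T\log K$ and $\log(KT)=o(\sqrt{\kappa\log K})$. In each of the three classes, uniformly in $0<\varepsilon\le c/2$,*

$$M^*(\varepsilon)=\varepsilon^{-2}\exp\Big((1+o(1))\sqrt{2\kappa\log K}\Big).$$

*In the second class this is attained by the algorithm of Theorem 4.2(b).*

*Proof.* The lower bounds follow from Theorem 5.1 with the corresponding mechanism. In the first two classes the upper bounds follow from Theorem 4.2(a) and (b), with $V\le K$. In the third class $\int\varphi^q\,dP^*\le e^{q(q-1)\kappa/T}$ for $q\ge1$. Hence (A3) holds for every $p_0$, with $V\le K^2$ and with $\kappa$ replaced by $\kappa p_0/(p_0-1)$. Pass to the limit for fixed $p_0$, and then let $p_0\to\infty$. ∎

We do not know whether the same exponent can be attained in polynomial time throughout the first and third classes.

## 7 Appendix

### 7.1 Proof of Proposition 4.1

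Write $\mathrm E_m$ for expectation given the first $m-1$ observations.

**Lemma 7.1.** *Let $\xi_m,s_m$ be adapted random variables with $\xi_m^2\le s_m\le1/4$. With probability at least $1-\delta$,*

$$\sum_{m\le n}(\mathrm E_m\xi_m-4\,\mathrm E_ms_m)\le\sum_{m\le n}(\xi_m-s_m)+\log(1/\delta).$$

*Proof.* The variable $t_m=\xi_m-s_m$ satisfies $|t_m|\le1$ and $t_m^2\le3s_m$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, we get $\mathrm E_me^{-t_m}\le\exp(-\mathrm E_m\xi_m+4\mathrm E_ms_m)$. So $\exp\sum_m(\mathrm E_m\xi_m-4\mathrm E_ms_m-t_m)$ has mean at most one. Apply Markov's inequality. ∎

In both variants $|v_m|\le\sigma$. Therefore

$$|v_m(X_m,a)-Z_m(a)|\le2\sigma^2/\alpha,\qquad\mathrm E_m\big[(v_m(X_m,a)-Z_m(a))^2\,\big|\,X_m\big]\le4\sigma^2.\tag{7.1}$$

**Variant I.** Choose $\beta'\in\mathcal N$ such that $u'=u_{\beta'}$ satisfies $|u'-u|\le\alpha/32$. Then

$$\|y-u'\|_p\le r_*:=(1+\alpha/8)/4.$$

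A subgradient of $|\cdot|_*^p/p$ at $t$ has $\ell_1$ norm at most $|t|_*^{p-1}$, and $|v_m-u_\beta|\le B$ for all $\beta\in\mathcal N$. By (7.1), every factor in (3.2) therefore lies in $[1/2,3/2]$. In particular, the $\pi_m$ are probability vectors.

Let $1+\xi_m$ be the factor belonging to $\beta'$. We have $\pi_n(\beta')\le1$, and $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. Hence

$$\sum_m(\xi_m-\xi_m^2)\le\log|\mathcal N|.$$

Put $R_m=\|v_m-u'\|_p^p$ and $\bar R=n^{-1}\sum_mR_m$. The subgradient inequality gives the first of the following bounds. Minkowski's inequality and (7.1) give the second:

$$\mathrm E_m\xi_m\ge\frac\lambda p(R_m-r_*^p),\qquad\mathrm E_m\xi_m^2\le4\lambda^2\sigma^2\int|v_m-u'|_*^{2p-2}d\mu\le4\lambda^2\sigma^2B^pR_m.$$

By Lemma 7.1 with $s_m=\xi_m^2$, with probability at least $1-\delta$,

$$(1-16p\lambda\sigma^2B^p)\,\bar R\le r_*^p+\frac{p\log(|\mathcal N|/\delta)}{\lambda n}.$$

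The bracket on the left is at least $1-\alpha/16$. The last term is at most $4^{-p}\alpha/16$ as soon as

$$n\ge16\cdot10^4\,p^2(400K)^{p/2}\sigma^2\alpha^{-2}\log(|\mathcal N|/\delta),$$

which follows from (4.1) for large $C_0$. Thus $\bar R\le(1+\alpha/4)r_*^p$. By convexity,

$$\|\bar v-u\|_p\le\bar R^{1/p}+\alpha/32\le(1+\alpha)/4.$$

**Variant II.** Fix an action and omit it from the notation. On the interval in (3.3) we have $|(v,\psi)|\le B$. It follows that

$$|\Phi|\le B^{p/2},\qquad|\partial_v\Phi|\le\tfrac p2B^{p/2-1},\qquad\|H\|\le B^{p-1}.$$

By (7.1), $\|U_m\|\le1/2$, and therefore $e^{U_m-U_m^2}\preceq I+U_m$. The Golden–Thompson inequality states that $\operatorname{tr}e^{F+F'}\le\operatorname{tr}(e^Fe^{F'})$ for symmetric matrices. With $v=v_m(X_m)$, it gives

$$\operatorname{tr}e^{\Sigma_m}\le\operatorname{tr}e^{\Sigma_{m-1}}+\lambda(v-Z_m)\operatorname{tr}\big(e^{\Sigma_{m-1}}H(X_m,v)\big).$$

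The last trace is $1/p$ times the derivative of the polynomial (3.3) at its minimizer $v$. Since $y(X_m)$ belongs to the interval, the product of this derivative with $v-y(X_m)$ is nonpositive. So $\operatorname{tr}e^{\Sigma_m}$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/(2J)$,

$$\lambda_{\max}(\Sigma_n)\le\log\big(2J(K+1)^{p/2}/\delta\big).\tag{7.2}$$

Let $W=(1,-\beta)^{\otimes p/2}$, so that $1\le|W|^2\le2^{p/2}$. With $t=v-u(x)$ we have $W^\top\Phi=t^{p/2}$. Consequently

$$W^\top HW=t^{p-1},\qquad HW=\frac1p\Big(t^{p/2}\partial_v\Phi+\frac p2\,t^{p/2-1}\Phi\Big).$$

Using $t^{p-2}\le16(t^p+4^{-p})$, we obtain

$$|HW|^2\le\tfrac12B^p(t^p+t^{p-2})\le9B^p(t^p+4^{-p}).$$

Put $\xi_m=W^\top U_mW/|W|^2$ and $s_m=|U_mW|^2/|W|^2$. These satisfy the hypothesis of Lemma 7.1, and $\sum_m(\xi_m-s_m)\le\lambda_{\max}(\Sigma_n)$. Let

$$R_m^a=\int(v_m-u)^pd\mu,\qquad R_*^a=\int(y-u)^pd\mu.$$

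Convexity of $t\mapsto t^p$ and (7.1) yield

$$|W|^2\,\mathrm E_m\xi_m\ge\frac\lambda p(R_m^a-R_*^a),\qquad|W|^2\,\mathrm E_ms_m\le36\lambda^2\sigma^2B^p(R_m^a+4^{-p}).$$

Apply Lemma 7.1 at level $\delta/(2J)$ together with (7.2), and note that $144p\lambda\sigma^2B^p\le\alpha/(64J)$. With probability at least $1-\delta/J$, the average $\bar R^a$ of the $R_m^a$ satisfies

$$\bar R^a-R_*^a\le\frac{\alpha}{64J}(\bar R^a+4^{-p})+\frac{p\,2^{p/2}}{\lambda n}\log\frac{4J^2(K+1)^{p/2}}{\delta^2}.$$

For large $C_0$, condition (4.1) makes the last term at most $4^{-p}\alpha/(64J)$. Now sum over the actions and use $\sum_aR_*^a\le4^{-p}$. With probability at least $1-\delta$,

$$\|\bar v-u\|_p^p\le\sum_a\bar R^a\le4^{-p}\,\frac{1+\alpha/32}{1-\alpha/64}\le4^{-p}(1+\alpha).\qquad∎$$

### 7.2 Proof of Theorem 4.2

If $n=0$, the right side of (4.2) exceeds one. We may therefore assume that $n\ge1$, and then $n\ge M/(4T)$.

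**The schedule.** On $[w_j,w_{j+1})$ the function $z$ has slope $1/j$ and takes values in $[j\ell,(j+1)\ell)$. At $w_{j+1}$ it jumps upwards by $\ell/(j+1)$. Hence, for $w<w'$,

$$z(w')-z(w)\ge\frac{w'-w+(j(w')-j(w))\,\ell}{j(w')}.$$

We have $\ell\ge\log(81K)$ and $(1+2\alpha)/(1-2\alpha)\le e^{1/T}$. So (3.4) implies

$$(1+2\alpha)\,e^{\chi/p_r}(9\sqrt K)^{1-p_{r+1}/p_r}\rho_{r+1}\le(1-2\alpha)\rho_r.\tag{7.3}$$

Since $z(w)\ge j(w)\ell\ge G$ and $\Lambda\ge(J/\alpha)^2$, we also have

$$n\rho_r^2\ge\Lambda(C_0K)^{p_r/2},\qquad J\gamma\le\alpha\rho_r.\tag{7.4}$$

Finally, $w_j=\frac\ell2[(j-1)(j-2)-(j_*-1)(j_*-2)]$. Thus $j=j(\kappa)$ satisfies $(j-2)^2\le j_*^2+2\kappa/\ell$. As $j_*\ell\le G+p_0\ell$, this gives

$$z(\kappa)\le\sqrt{G^2+2\kappa\ell}+(p_0+3)\ell.$$

Consequently $\rho_0^2\le4e^2T\Lambda(C_0K)^{p_0+3}\mathcal E(C_0K)^2$. For large $C_0$, the right side of (4.2) is then at least $9\sqrt K\rho_0$. It suffices to bound the error by this quantity, and we may assume that $\rho_0\le1$.

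**The Bellman step.** For $p\ge p_0$ and every bounded function $F$,

$$\big|(P_r^aF(x))_{a\in A}\big|_*^p\le e^\chi\,P_r^*|F|^p(x).\tag{7.5}$$

In case (a) this follows from Hölder's inequality and (A3), because

$$\Big(\int\varphi^{p/(p-1)}dP^*\Big)^{p-1}=\Big(\int\varphi^{1/(p-1)}dP^a\Big)^{p-1}$$

is nonincreasing in $p$. In case (b), Jensen's inequality gives $\sum_a|P^aF|^p\le\sum_aP^a|F|^p\le e^\chi P^*|F|^p$.

**Induction.** We show that, outside an event of probability at most $(T-r)\delta/T$,

$$\|\widehat h_r-h_r\|_{L_{p_r}(\mu_r)}\le(1+2\alpha)\rho_r,\qquad\sup|\widehat h_r-h_r|\le9\sqrt K\rho_r.\tag{7.6}$$

This is clear for $r=T$. Condition on the groups used at later dates, and suppose that (7.6) holds at $r+1$. Write $\rho=\rho_r$, $p=p_r$, $u=\psi_r^\top\beta_r$ and $F=\widehat h_{r+1}-h_{r+1}$. Let $y$ be the regression function of the responses in Step 1. Then

$$y-u=(y-P_r^a\widehat h_{r+1})+P_r^aF+(C_r-u).$$

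The first term is at most $\alpha\rho$ in absolute value by (A3). It vanishes in case (b), where the truncation is inactive. The third term has $|\cdot|_*$ norm at most $J\gamma\le\alpha\rho$. For the second term, interpolating between the two bounds in (7.6) gives

$$\|F\|_{L_p(\mu_{r+1})}\le(1+2\alpha)(9\sqrt K)^{1-p_{r+1}/p}\rho_{r+1}.$$

Using $\mu_rP_r^*=\mu_{r+1}$, (7.5) and (7.3), we conclude that

$$\|y-u\|_p\le\rho,\qquad\sup|y-u|\le10\sqrt K\rho.\tag{7.7}$$

Consider Step 2. Let $\widehat\Gamma$ be the empirical version of $\Gamma_r$. Let $\widehat b$ be the empirical mean of $|A|^{-1}\sum_a\psi_r(X_r,a)(Z(a)-u(X_r,a))$, and put $b=\mathrm E\,\widehat b$. Since $|u|\le2$,

$$\mathrm E\|\widehat\Gamma-\Gamma_r\|_{\rm Frob}^2\le K^2/n,\qquad\mathrm E|\widehat b-b|^2\le9KV/n.$$

By Chebyshev's inequality and (7.4), we have $\|\widehat\Gamma-\Gamma_r\|\le1/2$ and $|\widehat b-b|\le\rho$ with probability at least $1-\delta/(2T)$. On this event $\widehat\Gamma\succeq\Gamma_r/2$. Bessel's inequality and (7.7) give $|\Gamma_r^{-1/2}b|\le\rho$. Since $\widehat\beta_r-\beta_r=\widehat\Gamma^{-1}\widehat b$,

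$$|\widehat\beta_r-\beta_r|\le|\Gamma_r^{1/2}\widehat\Gamma^{-1}\widehat b|\le2|\Gamma_r^{-1/2}\widehat b|\le4\rho.$$

Condition now on the first group as well, and assume that this event occurs. We check the hypotheses of Proposition 4.1 for Step 3, with $\beta=(\beta_r-\widehat\beta_r)/(4\rho)$.

- We have $|\beta|\le1$.
- By (7.7), the rescaled regression function is within $1/4$ of $\psi_r^\top\beta$ in $\|\cdot\|_p$, and it is bounded by $4\sqrt K$.
- Since $|\psi_r^\top\widehat\beta_r|\le6\sqrt K$, the rescaled responses have conditional second moments at most $(\sqrt V+6\sqrt K)^2/(4\rho)^2\le\sigma^2$.
- Their absolute values are at most $(V/(\alpha\rho)+6\sqrt K)/(4\rho)\le\sigma^2/\alpha$.
- Condition (4.1) at level $\delta/(2T)$ follows from (7.4) and $\log(2JKT^2/\delta)\le2JKT/\delta$.

So $\|\bar v-\psi_r^\top\beta\|_p\le(1+\alpha)/4$ with conditional probability at least $1-\delta/(2T)$.

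Clipping does not increase the errors, and therefore

$$|\widehat C_r-C_r|\le4\rho\,|\tilde v-\psi_r^\top\beta|+\gamma.$$

The maximum over $a$ of the right side has $L_p(\mu_r)$ norm at most $(1+2\alpha)\rho$, and it is everywhere at most $9\sqrt K\rho$. It also dominates $|\widehat h_r-h_r|$. This completes the induction and proves (4.2).

**Cost of Variant II.** By (7.4) and $\rho_r\le1$, we have $(C_0K)^{p_r/2}\le M$. So all matrices have order at most $M$, and $p_r=O(\log M)$. Also $T\le M$. Evaluating $\widehat h_r$ at a point requires $n|A|$ minimizations of the form (3.3), and no evaluation at later dates. The operation count follows. ∎

### 7.3 Proof of Theorem 5.1

With $G=\log_+(M\gamma^2)$ as before, put

$$\Psi=\sqrt{G^2+2\kappa\log K},\qquad L=\Big\lfloor\frac{\Psi-G}{\log K}-\frac32\Big\rfloor,\qquad Q=\frac{\sqrt K}8,$$

and let $\varepsilon_0=\max\{\gamma,M^{-1/2}\}=M^{-1/2}e^{G/2}$.

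**Reduction.** Write $Q=K^{t/2}$, where $t=1-\log64/\log K\in(0,1)$. The function $x\mapsto\sqrt{G^2+2\kappa x^2\log K}-G$ is convex and vanishes at zero. Moreover $t^2\log K\ge\log(2^{-12}K)$. Hence

$$\varepsilon_0Q^{\max(L,0)}\ge\varepsilon_0K^{-5/4}e^{t(\Psi-G)/2}\ge K^{-5/4}\mathcal E(2^{-12}K).$$

It is therefore enough to force an error of order $\min\{1,\varepsilon_0Q^{\max(L,0)}\}$. We treat $L\ge1$ first.

**Construction.** Divide time into stages $i=1,\dots,L$ of lengths

$$T_i=\Big\lceil\frac{G+(L+1-i)\log K}{\chi}\Big\rceil.$$

Because $\chi\le\log K$ and $G+(L+3/2)\log K\le\Psi$,

$$\chi\sum_iT_i\le LG+\tfrac12L(L+3)\log K\le\kappa.$$

So the stages fit into the horizon. Define the amplitudes

$$d_{L+1}=\min\{\varepsilon_0/32,\ Q^{-L}/4\},\qquad d_i=Q^{L+1-i}d_{L+1}\le1/4.$$

Stage $i$ *succeeds* if the sum of its noise variables is at least $T_i$ times the mean of $\nu^1$. Under the reference measure this has probability at most $e^{-\chi T_i}$. If action 1 is used throughout, it has probability $1$ in cases (i) and (ii), and $1/2$ in case (iii).

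An *active* state records the last noise variable, the sum of the noise variables in the current stage, and a sign $s$. The sign is drawn independently in the first transition, with $\mathrm P(s=1)=3/4$. In cases (i) and (ii) it is replaced by a new fair sign whenever $\zeta=0$. In case (iii) it never changes.

There are two problems, indexed by $\theta=\pm1$. At the end of stage $i$ one of the following happens.

- If the stage succeeds, the process moves to a state displaying a coin in $\{0,1\}$ with mean $1/2+\theta sd_i$.
- If it fails and $i<L$, the next stage begins.
- If it fails and $i=L$, the process displays a *final coin* with mean $1/2+\theta sd_{L+1}$.

After displaying a coin the process moves to a cemetery, where it records only the noise. The payoff $g$ equals the displayed coin and is zero elsewhere. The running reward is $f(x,a)=-\mathbf 1_{\{a=0\}}$.

It is optimal to use action 1 throughout and to stop when the coin appears. In particular $0\le h_r\le1$. The functions $f,g,\varphi$ do not depend on $\theta$.

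**The basis.** Let $1\le r<\sum_iT_i$, and let the transition from $r$ to $r+1$ belong to stage $i$. The continuation function vanishes at inactive states. At active states,

$$C_r(x,a)=\tfrac12+\theta s\,m_r(x,a),$$

where $m_r$ depends neither on $\theta$ nor on $s$, and

$$0\le m_r(x,a)\le d_i,\qquad m_r(x,1)\ge d_{i+1}/2.$$

To see this in cases (i) and (ii), note that $m_r(x,1)$ equals $d_i$ if the current stage has produced no zero so far, and $d_{i+1}$ otherwise. Furthermore, $m_r(x,0)$ equals $e^{-\chi}m_r(x,1)$ in case (i) and $0$ in case (ii). In case (iii), $m_r(x,a)$ is a convex combination of $d_i$ and a number in $[d_{i+1}/2,d_{i+1}]$.

Take

$$\psi_r(x,a)=\sqrt{32}\ \mathbf 1_{\{x\text{ active}\}}\,\big(1,\ s\,m_r(x,a)/d_{i+1}\big).$$

Its span contains $C_r$ for both values of $\theta$, and $|\psi_r|^2\le64Q^2=K$.

Under $\mu_r$ the state is active with probability at least $1-\sum_{j\ge1}K^{-j}\ge1/2$. Given the other components of an active state, each sign has probability at least $1/4$. Keeping only action 1 in the definition of $\Gamma_r$, we find for $b\in\mathbb R^2$ that

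$$b^\top\Gamma_rb\ge32\cdot\tfrac12\cdot\tfrac12\cdot\tfrac12\,\big(b_1^2+b_2^2/4\big)\ge|b|^2.$$

At $r=0$ use the two action indicators multiplied by $\sqrt2$. For $r\ge\sum_iT_i$ use the constant 1. Then (A1) holds, and (A2) holds with zero error.

If $\gamma\ge M^{-1/2}$, we modify both problems by making the final coin fair. This changes each $C_r$ by at most $d_{L+1}\le\gamma$, so (A1) and (A2) remain valid.

**Separation and indistinguishability.** With or without this modification, $Y_0^*=1/2+\theta m_0/2$ for a number $m_0\ge d_1/2$. So the two values differ by at least $d_1/2$.

The laws of a reference trajectory in the two problems differ only through the coin. For $d\le1/4$, the relative entropy between coins with means $1/2\pm d$ is at most $22d^2$. We have

$$Me^{-\chi T_i}d_i^2\le\frac{64^{-(L+1-i)}}{1024},\qquad i\le L.$$

If the final coin depends on $\theta$, then $G=0$ and $Md_{L+1}^2\le1/1024$. The relative entropy between the laws of the two samples is thus at most

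$$\frac{22}{1024}\sum_{j\ge0}64^{-j}<0.022.$$

By Pinsker's inequality their total variation distance is below $0.11$. In one of the two problems, $\widehat Y$ therefore errs by at least

$$d_1/4=\min\{\varepsilon_0Q^L/128,\ 1/16\}$$

with probability greater than $1/3$.

**A bounded basis.** In cases (i) and (ii), $m_r(\cdot,0)$ is a constant multiple of $m_r(\cdot,1)$. So the two components $F_0,F_1$ of $\psi_r(\cdot,1)$ serve as a basis for both actions. Their Gram matrix under $\mu_r$ is at least $I$, and $|F_1|\le\sqrt K$.

Append fresh independent fair signs $\epsilon_1,\dots,\epsilon_K$ to the state, and let $\bar\epsilon$ be their mean. Replace $F_1$ by the $K$ functions

$$F_1/\sqrt K+\epsilon_j-\bar\epsilon,\qquad j=1,\dots,K.$$

They are bounded by 3, and their sum is $\sqrt KF_1$. A coefficient vector $b_\parallel K^{-1/2}\mathbf 1+b_\perp$ with $b_\perp\perp\mathbf 1$ produces the function $b_\parallel F_1+b_\perp^\top\epsilon$. Hence the Gram matrix of the enlarged basis is still at least $I$. At the remaining dates the constant function suffices.

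**The case $L\le0$.** We must force an error of order $\varepsilon_0$. Let the noise be irrelevant to the payoffs, let $f=0$, and use the constant basis. Payoffs not specified below are zero.

If $\varepsilon_0=M^{-1/2}$, pay a coin with mean $1/2+\theta/(32\sqrt M)$ at date 1 and argue as above.

If $\varepsilon_0=\gamma$, let the state at date 1 contain a label $x$ that is uniform on $\{1,\dots,N\}$, and put $g_1=1/2$. At date 2 pay a coin with mean $1/2+\gamma\epsilon_x/2$. If $\epsilon\equiv0$, the value is $1/2$. If instead the $\epsilon_x$ are chosen as independent fair signs, the value is at least $1/2+\gamma/5$ with probability tending to one as $N\to\infty$.

After averaging over the signs, the two sample laws agree on the event that no label is repeated. The probability of this event also tends to one. So for large $N$ one of these problems forces an error of at least $\gamma/10$ with probability at least $1/3$. ∎
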